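\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\Sm}{\mathsf S}
\newcommand{\tO}{\widetilde O}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Sampling and Volume Computation in a Nearly\\ Dimension-Free Number of Interior Point Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of Newton steps needed to optimize over a convex body is governed by the parameter $\nu$ of a self-concordant barrier, and not by the dimension $d$. We prove an analogue for sampling and volume computation, where the barrier may be evaluated at many points in each round. For every fixed $\delta>0$, both problems can be solved to constant accuracy in $O(\nu^{5/2}(d\nu)^{\delta})$ rounds of polynomially many evaluations. With quasi-polynomially many evaluations, $\nu^{5/2}\,\mathrm{polylog}(d\nu)$ rounds suffice. If the potential of the target contains the barrier with a polylogarithmic weight, the latter count drops to $\tO(\sqrt\nu)$, as in optimization, and a time-varying target can be tracked in polylogarithmically many rounds per update. The proof uses Parisi--Sourlas dimensional reduction to write the integral as a random convex program on a tree. The program has a huge barrier parameter, but a pointwise inequality of Pr\'ekopa--Leindler type shows that its central path can be followed as fast as that of a single copy of the body.
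\end{abstract}

\section{Introduction}

Consider a convex body $\K\subset\R^d$ with a self-concordant barrier $F$ of parameter $\nu$, and a probability measure on $\K$ of the form
\begin{equation}\label{eq:mu}
\frac{d\mu(x)}{dx}=\frac{e^{-q(x)-\beta F(x)}}{Z},\qquad Z=\int_\K e^{-q(x)-\beta F(x)}\,dx ,
\end{equation}
where $q$ is a convex polynomial of degree at most two and $\beta\ge0$. The case $\beta=0$ covers the uniform, exponential and truncated normal distributions. An interior point method minimizes $q$ over $\K$ in $\tO(\sqrt\nu)$ Newton steps, whatever the dimension \cite{NN}. We ask whether the number of steps needed to sample from $\mu$, or to compute $Z$, can also be freed from the dimension.

The question is prompted by the work of Narayanan and Rakhlin \cite{NR}. They follow a changing log-concave distribution with the Dikin walk of \cite{KN}, compare this to following a central path, and draw attention to bodies such as the ball, for which $\nu$ is much smaller than $d$. Their bounds do not share the main feature of path following. The walk relaxes in $O(d^3\nu^2)$ steps, and one step is shown to absorb a change of order $d^{-6}\nu^{-4}$ in the potential.

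Later work has lowered these exponents considerably. Dikin walks mix from a warm start in $\tO(d\bar\nu)$ steps under strong self-concordance, where $\bar\nu$ is a symmetry parameter of the barrier \cite{CK}, and in $\tO(d^2)$ steps on polytopes \cite{CK,Lu}. A polytope with $m$ facets can be sampled in $\tO(m)$ iterations \cite{GSTY}, but there $\nu=m>d$. With a membership oracle, a body can be rounded with $\tO(d^3)$ queries \cite{LPST} and then sampled with $\tO(d^{5/2})$ queries \cite{KV26}. All these bounds are at least linear in $d$. Nearly dimension-free bounds are known for \emph{smooth, well-conditioned} potentials, both for parallel rounds \cite{ACV} and, very recently, for sequential queries \cite{OAI}; even there, $\Omega(\log d)$ rounds are necessary when each has polynomially many queries \cite{Dog}. Smoothing does not reduce our problem to this case. Already for an intersection of two balls, where $\nu=2$, a smoothing that is accurate in total variation has a condition number polynomial in $d$.

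We count \emph{rounds}. In one round an algorithm evaluates $F$, $\nabla F$ and $\nabla^2F$ at a batch of interior points, and the size of the batch is its \emph{width}. Let $\epsilon$ be the accuracy and let $M$ be a size parameter, polynomial in $d$, $\nu$, $1/\epsilon$ and the scale of the data. Our main result (Theorem~\ref{thm:main}) says that for $\beta=0$ and any integer $1\le L\le\log_2M$, sampling and integration take
\[
\nu^{5/2}\,M^{O(1/L)}\,\mathrm{poly}(\log M,1/\epsilon)\quad\text{rounds of width}\quad M^{O(L)} .
\]
No warm start is needed, and nothing is assumed about $F$ beyond the definition of a barrier. The computation between rounds is linear algebra of polylogarithmic depth. We know of no earlier bound subpolynomial in $d$ for this class of bodies, even when $\nu$ is a constant. A second result (Theorem~\ref{thm:track}) treats $\beta\ge M^{O(1/L)}\mathrm{polylog}(M)$. There the count is $\tO(\sqrt\nu)$, and polylogarithmically many further rounds absorb a change of order $\beta$ in the potential.

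These are bounds on depth, and they do not reduce the total work of known methods. We do not obtain polylogarithmic depth and polynomial width at the same time. For $\beta=0$, the exponent of $\nu$ is $5/2$ rather than $1/2$, and the dependence on $1/\epsilon$ is polynomial.

The method does not use a random walk. Parisi and Sourlas \cite{PS} discovered that the solution of an elliptic equation in the plane, driven by white noise, has a Gibbs law at each point; rigorous versions are in \cite{KLP,ADG}. For a convex potential, solving this equation is convex minimization. We split a Gaussian integral into $L$ scales, as in the Polchinski flow \cite{BBD}, and apply the formula at each scale. This gives one convex program with a copy of $\K$ at every leaf of a tree. In general, the cost of path following grows with the square root of the number of copies, because a single copy may move far while the others stand still. Our main new step is to show that here this does not happen. An averaging argument, of the kind used in stochastic proofs of the Pr\'ekopa--Leindler inequality \cite{Bor,Leh}, bounds a convexity gap in expectation. The square root of that gap is Lipschitz at each scale, so the bound holds at every leaf up to a dimension-free additive error.

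Section~\ref{sec:block} expresses one Gaussian integral as a minimization problem. Section~\ref{sec:tree} builds the tree and proves the leafwise inequality. Section~\ref{sec:track} uses it to follow the minimizer and contains the main results, and Section~\ref{sec:apps} gives applications. Deferred proofs are in Sections~\ref{sec:proofs} and~\ref{sec:planar}, and the facts we use about barriers are in Section~\ref{sec:sc}.

\section{Gaussian Integrals as Minimization Problems}\label{sec:block}

The letters $C,c$ denote positive absolute constants, $\gamma$ is a standard Gaussian vector in $\R^d$, and $\avg$ is an arithmetic mean. A function is \emph{$b$-smooth} if its gradient is $b$-Lipschitz.

We will compare several minimization problems driven by the same noise. For this purpose, a \emph{weighted space} is $E=(\R^d)^m$, $m\le3$, with norm $|x|^2=\sum_k\lambda_k|x_k|^2$, where the weights $\lambda_k>0$ sum to one. We identify $\R^d$ isometrically with the diagonal of $E$. Gradients and smoothness refer to the norm of $E$.

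Fix an integer $\ell\ge2$, and consider the discrete torus $(\mathbb Z/\ell^2\mathbb Z)^2$, which has $N=\ell^4$ sites. Define
\[
(AX)_i=X_i+\ell^2\sum_{j\sim i}(X_i-X_j),
\]
where the sum is over the four neighbors of $i$. Then $A\succeq I$, and $A^{-1}$ is a doubly stochastic matrix. The \emph{noise} $\xi$ consists of independent vectors $\xi_i=\sqrt{4\pi}\,\ell\,\gamma_i\in\R^d$. For a smooth convex $V$ on $E$, a point $y\in E$ and $\tau>0$, the \emph{block problem} is
\begin{equation}\label{eq:block}
J(y,\xi)=\min_{X\in E^N}\ \avg_i\Big[V(X_i)+\frac{\inner{U_i,(AU)_i}}{2\tau}\Big],\qquad U=X-y-\sqrt\tau A^{-1}\xi .
\end{equation}
We write $\Sm_\tau V(y)=\E J(y,\xi)$. The minimizer is the solution of
\begin{equation}\label{eq:EL}
A(X-y)+\tau\nabla V(X)=\sqrt\tau\,\xi ,
\end{equation}
with $\nabla V$ applied at each site. By symmetry, all the $X_i$ have the same law. Stability of this equation follows from a discrete form of Kato's inequality.

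\begin{lemma}\label{lem:kato}
Let $B_i:E\to E$ be monotone maps. If $(AX)_i+B_i(X_i)=r_i$ and $(AX')_i+B_i(X'_i)=r'_i$ for all $i$, then $|X_i-X'_i|\le\sum_j(A^{-1})_{ij}|r_j-r'_j|$.
\end{lemma}
\begin{proof}
Let $u=X-X'$, and let $|u|$ be the vector of norms $|u_i|$. Cauchy--Schwarz and monotonicity give $|u_i|(A|u|)_i\le\inner{u_i,(Au)_i}\le|u_i||r_i-r_i'|$. If $u_i=0$, then $(A|u|)_i\le0$. Thus $A|u|\le|r-r'|$ entrywise, and we apply $A^{-1}$.
\end{proof}

\begin{lemma}\label{lem:block}
The map $V\mapsto\Sm_\tau V$ is monotone and concave, and it commutes with adding constants. The function $\Sm_\tau V$ is convex and $1/\tau$-smooth, and $\nabla\Sm_\tau V(y)=\E\avg_i\nabla V(X_i)$. As functions of $(\gamma_j)_j$, each $X_i$ is $C\sqrt\tau$-Lipschitz and $\avg_i\nabla V(X_i)$ is $C/(\ell\sqrt\tau)$-Lipschitz.
\end{lemma}

The proof is in Section~\ref{sec:proofs}. The next statement, proved in Section~\ref{sec:planar}, is a finite version of the Parisi--Sourlas formula.

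\begin{theorem}\label{thm:PS}
Let $E=\R^d$, and let $V$ be convex and $\kappa/\tau$-smooth with $\kappa\ge1$. The law of $X_i$ is within $2$-Wasserstein distance $C\kappa^2\sqrt{\tau d/\ell}$ of the density proportional to $e^{-V(x)-|x-y|^2/2\tau}$. Moreover,
\[
\big|\Sm_\tau V(y)+\log\E e^{-V(y+\sqrt\tau\gamma)}\big|\le C\kappa^5d/\sqrt\ell .
\]
\end{theorem}

\section{The Convex Program}\label{sec:tree}

\subsection{Choice of Parameters}

Let $\mathbb B$ be the unit ball. Assume that $\mathbb B\subset\K\subset R\mathbb B$ and that $|q|\le R$ on $\mathbb B$. Let $\epsilon\in(0,1/2)$, take any $M\ge4d\nu R/\epsilon$ with $\beta\le M$, and fix an integer $1\le L\le\log_2M$. The notation $\tO$ hides powers of $\log M$. \emph{With high probability} means with probability at least $1-M^{-k}$, where $k$ is an absolute constant that can be made as large as needed by enlarging the constants in $\ell$ and $\Lambda$ below.

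For $\alpha>0$ let $f_\alpha=q+\alpha F$ on the interior of $\K$, and let $f_0=q$ on $\K$. These functions are $+\infty$ elsewhere. For a closed convex $f$, the Moreau envelope $f^h(y)=\min_x[f(x)+|x-y|^2/2h]$ is convex and $1/h$-smooth. Set $\sigma_0=M^2$, and let $\mu_{y,\sigma}$ be the probability measure with density proportional to $\exp(-f_\beta^h(x)-|x-y|^2/2\sigma^2)$.

\begin{lemma}\label{lem:soft}
For $h=M^{-C}$ with $C$ large enough, $d_{TV}(\mu_{0,\sigma_0},\mu)\le\epsilon/10$, and $(2\pi\sigma_0^2)^{d/2}\,\E e^{-f_\beta^h(\sigma_0\gamma)}$ is within a factor $1\pm\epsilon/10$ of $Z$.
\end{lemma}

Fix this $h$, and put
\[
\kappa=(\sigma_0^2/h)^{1/L}=M^{O(1/L)},\qquad\text{so that }\kappa\ge2 .
\]
A \emph{root} is a pair $(y,\sigma)$ with $y\in\R^d$, $|y|\le M^4$ and $hM^{-7}\le\sigma\le\sigma_0$. Given a root, split $\sigma^2=\tau_1+\dots+\tau_L$ with $\tau_j$ proportional to $\kappa^{-j}$, and set $\tau_{L+1}=h$. Then
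\begin{equation}\label{eq:tau}
M^{-C}\le\tau_j\le\kappa\,\tau_{j+1}\qquad(1\le j\le L).
\end{equation}
Finally, let $\ell=\lceil M^C\rceil$ for a large constant $C$.

\subsection{The Tree}

Consider the rooted tree of depth $L$ in which the children of each internal node form a copy of the torus. Each such family has its own independent noise, and $A$ acts within each family. Write $|v|$ for the depth of a node and $v^-$ for its parent. From now on the index $i$ runs over the $N^L=M^{O(L)}$ leaves.

A \emph{potential} is a closed proper convex function $f$ with bounded domain on a weighted space $E$. The top node has the fixed position $y$. Every other node $v$ has a variable position $y_v\in E$, and every leaf has a second variable $X_i\in E$. The \emph{tree program} for $f$ minimizes the strictly convex function
\begin{equation}\label{eq:energy}
\cE_f=\sum_{j=1}^L\avg_{|v|=j}\frac{\inner{U_v,(AU)_v}}{2\tau_j}+\avg_i\Big[\frac{|X_i-y_i|^2}{2h}+f(X_i)\Big],
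\end{equation}
where $U_v=y_v-y_{v^-}-\sqrt{\tau_{|v|}}\,(A^{-1}\xi)_v$.

\begin{proposition}\label{prop:value}
Let $f=f_\beta$, and fix a root and a leaf $i$. With high probability,
\[
\big|\min\cE_f+\log\E e^{-f^h(y+\sigma\gamma)}\big|\le M^{-k}.
\]
The optimal $y_i$ can be coupled with $Y\sim\mu_{y,\sigma}$ so that $|y_i-Y|\le M^{-k}\sigma$ with high probability.
\end{proposition}

To study the program, define the deterministic functions
\[
V^f_L=f^h,\qquad V^f_{j-1}=\Sm_{\tau_j}V^f_j .
\]
Each $V_j^f$ is convex and $1/\tau_{j+1}$-smooth. The \emph{forward configuration} $(\bar y_v)$ starts from $y$ and is built downward: the children of a node $v$ of depth $j-1$ are placed at the minimizer of \eqref{eq:block} for $V_j^f$, $\bar y_v$ and $\tau_j$. It uses the same noise as the tree program.

\begin{lemma}\label{lem:forward}
For any potential and root, with high probability the minimizer of \eqref{eq:energy} satisfies $|y_v-\bar y_v|\le M^{-k}\min(\sigma,\sqrt h)$ at every node.
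\end{lemma}

Lemma~\ref{lem:soft}, Proposition~\ref{prop:value} and Lemma~\ref{lem:forward} are proved in Section~\ref{sec:proofs}.

\subsection{A Leafwise Inequality}

A map $P:E\to E'$ between weighted spaces is \emph{averaging} if $(Px)_k=\sum_lP_{kl}x_l$ for scalars with $\sum_lP_{kl}=1$, and $|Px|\le|x|$ for all $x$. Define
\[
\Lambda=C\sqrt{\kappa L^3\log M}.
\]

\begin{theorem}\label{thm:leaf}
Let $f$ and $g$ be potentials on $E$ and $E'$, let $P$ be averaging, and suppose $f\ge g\circ P$. Put $\Delta=V_0^f(y)-V_0^g(y)$. With high probability, the minimizer of the tree program for $f$ satisfies
\[
f(X_i)-g(PX_i)\le\big(\sqrt\Delta+\Lambda\big)^2\qquad\text{at every leaf }i.
\]
\end{theorem}

\begin{proof}
Let $\Gamma_j=V_j^f-V_j^g\circ P$. If $x$ attains the minimum defining $f^h(z)$, then $Px$ is a competitor for $g^h(Pz)$, so
\begin{equation}\label{eq:tip}
\Gamma_L(z)\ge f(x)-g(Px)\ge0 .
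\end{equation}
Similarly, let $(Z_u)$ minimize the block problem for $V_j^f$ at $z$. Since $P$ fixes the noise and does not increase the quadratic term of \eqref{eq:block}, we may use $(PZ_u)$ as a competitor for $V_j^g$ at $Pz$. The $Z_u$ have the same law, so for each site $u$,
\begin{equation}\label{eq:super}
\Gamma_{j-1}(z)\ge\E\,\Gamma_j(Z_u).
\end{equation}
In particular every $\Gamma_j$ is nonnegative.

Since $V_j^f$ is $1/\tau_{j+1}$-smooth and $V_j^g\circ P$ is convex and differentiable,
\[
0\le\Gamma_j(z+w)\le\Gamma_j(z)+\inner{\nabla\Gamma_j(z),w}+\frac{|w|^2}{2\tau_{j+1}} .
\]
Minimizing over $w$ gives $|\nabla\Gamma_j|^2\le2\Gamma_j/\tau_{j+1}$. Hence $\sqrt{\Gamma_j}$ is $\tau_{j+1}^{-1/2}$-Lipschitz.

Now take a node $v$ of depth $j$ in the forward configuration, and condition on $\bar y_{v^-}$. By Lemma~\ref{lem:block} and \eqref{eq:tau}, $\sqrt{\Gamma_j(\bar y_v)}$ is a $C\sqrt\kappa$-Lipschitz function of independent standard Gaussians. By \eqref{eq:super}, its mean is at most $\sqrt{\Gamma_{j-1}(\bar y_{v^-})}$. Gaussian concentration and a union bound over $M^{O(L)}$ nodes show that, with high probability,
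\[
\sqrt{\Gamma_j(\bar y_v)}\le\sqrt{\Gamma_{j-1}(\bar y_{v^-})}+C\sqrt{\kappa L\log M}
\]
for all $v$. Sum this along the path to a leaf, starting from $\Gamma_0(y)=\Delta$. By Lemma~\ref{lem:forward}, replacing $\bar y_i$ by the optimal $y_i$ increases $\sqrt{\Gamma_L}$ by at most one. Conclude by \eqref{eq:tip}.
\end{proof}

With one scale, the fluctuation would be of order $\sigma/\sqrt h$, a power of $d$. The tree helps because the fluctuations at different scales add, while the ratios of the scales multiply.

\section{Tracking the Minimizer}\label{sec:track}

Fix a root and the noise, and let $X^\alpha=(X_i^\alpha)_i$ be the optimal leaf variables for $f_\alpha$. Minimizing \eqref{eq:energy} over the positions $y_v$, with $q$ in place of $f$, leaves an explicit convex quadratic function $Q(X)$. Thus $X^\alpha$ minimizes $Q(X)+\alpha\avg_iF(X_i)$, and $X^0$ minimizes $Q$ subject to $X_i\in\K$ for all $i$. Gradients of $Q$ are taken with respect to the inner product $\avg_i\inner{X_i,X_i'}$. Since $\nabla Q(X^\alpha)_i=-\alpha\nabla F(X_i^\alpha)$, convexity and (B2) of Section~\ref{sec:sc} give the usual bound
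\begin{equation}\label{eq:gap}
Q(X^\alpha)\le Q(X^0)+\alpha\nu .
\end{equation}
Let $\theta>0$ be a small absolute constant, and set
\[
\alpha_*=\Lambda^2/\theta^2=O(\kappa L^3\log M).
\]
The constants in $O(\theta)$ below do not depend on $\theta$. We write $V[f]=V_0^f(y)$, which is monotone and concave in $f$ by Lemma~\ref{lem:block}. We also use $D(x,u)=F(x)-F(u)-\inner{\nabla F(u),x-u}$ and $\omega(r)=r-\log(1+r)$.

\subsection{Measuring the Change}

\begin{lemma}\label{lem:move}
Let $\alpha\ge\alpha_*$. Each of the following holds at all leaves with high probability.
\begin{enumerate}
\item[(a)] Let $X'$ be the minimizer for $f'=q'+\alpha'F$, where $q'$ is a convex quadratic, $\sup_\K|q-q'|\le\theta^2\alpha$, and $(1-\theta/\sqrt\nu)\alpha\le\alpha'\le\alpha$. Then $\|X'_i-X_i^\alpha\|_{X_i^\alpha}\le1/20$.
\item[(b)] $\|X_i^0-X_i^\alpha\|_{X_i^\alpha}\le C\nu$.
\end{enumerate}
\end{lemma}

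\begin{proof}
Use pairs $(z,x)$ with weights $(1-\lambda,\lambda)$, the potential $f(z,x)=(1-\lambda)f_\alpha(z)+\lambda f'(x)$, and the averaging map $P(z,x)=u=(1-\lambda)z+\lambda x$. In (b), $f'=f_0$. The tree program for $f$ splits into the programs for $f_\alpha$ and $f'$. With $\bar f=(1-\lambda)f_\alpha+\lambda f'$, concavity gives
\[
V[f]=(1-\lambda)V[f_\alpha]+\lambda V[f']\le V[\bar f\,].
\]
The contribution of the barrier to $f(z,x)-\bar f(u)$ is
\begin{equation}\label{eq:jensen}
(1-\lambda)\alpha D(z,u)+\lambda\alpha'D(x,u)+(1-\lambda)(\alpha-\alpha')\inner{\nabla F(u),z-u},
\end{equation}
where the middle term is absent in (b). Put $r=\|z-u\|_u$, so that $D(z,u)\ge\omega(r)$ by (B1).

In (a), take $\lambda=1/2$. By (B2), the last term of \eqref{eq:jensen} is at least $-\theta\alpha r/2\ge-\alpha\omega(r)/4-C\theta^2\alpha$. By convexity of $q+q'$, the quadratics contribute at least $-\theta^2\alpha$.

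In (b), take $\lambda=\theta^2/\nu$. The last term equals $-\lambda\alpha\inner{\nabla F(u),x-u}$, which is at least $-\theta^2\alpha$ by (B2). The contribution of $q$ is nonnegative.

In both cases, $g=\bar f-C\theta^2\alpha$ satisfies $f-g\circ P\ge\alpha\omega(r)/4$ and $\Delta\le C\theta^2\alpha$. Since $\Lambda^2\le\theta^2\alpha$, Theorem~\ref{thm:leaf} gives $r=O(\theta)$ at every leaf. Finally $u-z=\lambda(x-z)$, so $\|x-z\|_z=O(\theta/\lambda)$ by (B1).
\end{proof}

Part (a) lets us recenter without controlling the Newton decrement of the whole program. The idea of confining Newton's method to a region where each block of the Hessian is stable appears in \cite{CMTV}. Given interior points $z_i$, write $\|\cdot\|_i=\|\cdot\|_{z_i}$ and $\|X\|^2=\avg_i\|X_i\|_i^2$.

\begin{lemma}\label{lem:center}
Suppose $\|X_i^\alpha-z_i\|_i\le1/6$ for all $i$. In $n$ rounds of width $N^L$ one can compute $X$ with $\|X-X^\alpha\|\le2^{-n}$. In particular, $O(L\log M)$ rounds give accuracy $M^{-CL}$ at every leaf.
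\end{lemma}

\begin{proof}
Let $\Pi_i$ be the radial projection onto $\{x:\|x-z_i\|_i\le1/6\}$, and define
\[
T_i(x)=\Pi_ix-\nabla^2F(z_i)^{-1}\nabla F(\Pi_ix).
\]
By (B1), $T_i$ has Lipschitz constant at most $(6/5)^2-1<1/2$ in $\|\cdot\|_i$. Starting from $z$, iterate
\[
X\ \longmapsto\ \arg\min_{X'}\Big[Q(X')+\frac\alpha2\|X'-T(X)\|^2\Big].
\]
Each iteration takes one round and one linear solve. Proximal maps are nonexpansive, so the iteration contracts by a factor $1/2$. The optimality condition for $X^\alpha$ says that it is the fixed point.
\end{proof}

\begin{proposition}\label{prop:path}
Let $\alpha_*\le\alpha\le M^C$. With high probability, $O(\sqrt\nu L^2\log^2M)$ rounds of width $N^L$ compute every $X_i^\alpha$ to accuracy $M^{-CL}$ in its local norm.
\end{proposition}

\begin{proof}
Let $x_F$ minimize $F$. Evaluate \eqref{eq:energy} at $U=0$ and $X_i=x_F$. By Markov's inequality, with high probability $\alpha_0\avg_i[F(X_i^{\alpha_0})-F(x_F)]\le M^C$ for every $\alpha_0>0$. For $\alpha_0=N^LM^{C'}$ with $C'$ large, (B1) then puts every $X_i^{\alpha_0}$ within local distance $1/100$ of $x_F$. Approximate $x_F$ by (B4). Decrease the parameter from $\alpha_0$ to $\alpha$ in $O(\sqrt\nu L\log M)$ steps, each by a factor no smaller than $1-\theta/\sqrt\nu$. This schedule is deterministic, so Lemma~\ref{lem:move}(a) holds at all steps by a union bound. It supplies the hypothesis of Lemma~\ref{lem:center} at each step.
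\end{proof}

\subsection{Reaching the Boundary}

Below $\alpha_*$, the leafwise inequality no longer keeps the leaves inside their Dikin ellipsoids. However, the remaining gap \eqref{eq:gap} is only $\alpha_*\nu$, so a first-order method can finish the job if the primal and dual solutions are bounded in the local norms. Lemma~\ref{lem:move}(b) bounds the primal solution. The exact multipliers may concentrate on the few leaves that touch the boundary, so we construct bounded approximate multipliers instead.

\begin{lemma}\label{lem:penalty}
Let $\alpha=\alpha_*$, $M^{-C}\le\eta\le1$ and $\delta=\eta/(\alpha\nu)$. With high probability, for every $X\in(\R^d)^{N^L}$,
\[
Q(X)+\frac\alpha\delta\,\avg_i\,\min_{x\in\K}\|X_i-x\|_{X_i^\alpha}\ \ge\ Q(X^0)-4\eta .
\]
\end{lemma}

\begin{proof}
Put $\delta'=\delta/(1-\delta)\le2\delta$. Use triples $(x,z,z')$ with weights $(1-\delta,1+\delta,1)/3$, and define a potential by
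\begin{align*}
3f(x,z,z')&=(1-\delta)q(x)+(1+\delta)q(z)+\psi(x,z)+f_\alpha(z'),\\
\psi(x,z)&=\alpha\min\big\{\tfrac12F(z+w)+(\tfrac12+\delta)F(z-w)\ :\ x+\delta'w\in\K\big\}.
\end{align*}
The function $\psi$ is jointly convex. It allows $x$ to leave $\K$ at a price measured in the geometry at $z$. The map $P(x,z,z')=(\tilde x,u)$, with $\tilde x=(1-\delta)x+\delta z$ and $u=(z+z')/2$, is averaging for the weights $(1,2)/3$. Let
\[
3g(\tilde x,u)=f_{\delta\alpha}(\tilde x)+2f_\alpha(u)-\delta\alpha\nu\log(1/\delta).
\]
Let $w$ attain the minimum in $\psi$. Since $\tilde x=(1-\delta)(x+\delta'w)+\delta(z-w)$, (B3) gives $F(\tilde x)\le F(z-w)+\nu\log(1/\delta)$. Together with convexity of $q$, this yields
\begin{equation}\label{eq:three}
3(f-g\circ P)\ge\alpha\big[\tfrac12D(z+w,u)+\tfrac12D(z-w,u)+D(z',u)\big].
\end{equation}
Taking $w=0$ instead shows that $3f\le(1-\delta)f_0(x)+(1+\delta)f_\alpha(z)+f_\alpha(z')$. By monotonicity and concavity of $V[\cdot]$,
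\[
3\Delta\le(1-\delta)V[f_0]+\delta V[f_\alpha]-V[f_{\delta\alpha}]+\delta\alpha\nu\log(1/\delta)\le\eta\log(1/\delta)\le\Lambda^2 .
\]

Let $(x_i,z_i,z_i')$ be the optimal leaf variables for $f$, with corresponding $w_i$. The third component decouples, so $z_i'=X_i^\alpha$. By Theorem~\ref{thm:leaf}, \eqref{eq:three} and (B1), both points $z_i\pm w_i$ lie within local distance $O(\theta)$ of $X_i^\alpha$, for every $i$.

Put $Y=-\nabla Q(x)$. Treat $p_i=x_i+\delta'w_i\in\K$ and $w_i$ as the variables in place of $x_i$. Optimality in $p_i$ says that $\inner{Y_i,p-p_i}\le0$ for all $p\in\K$. Optimality in $w_i$ says that
\[
Y_i=\frac{\alpha}{2\delta}\big[\nabla F(z_i-w_i)-\nabla F(z_i+w_i)\big]+\alpha\nabla F(z_i-w_i).
\]
By (B1) and (B2), the dual norm of $Y_i$ at $X_i^\alpha$ is at most $O(\theta)\alpha/\delta+2\alpha\sqrt\nu\le\alpha/\delta$. Monotonicity of $\nabla F$ and (B2) give $\inner{Y_i,w_i}\le\alpha\nu$. Writing $X_i-x_i=(X_i-p_i)+\delta'w_i$, we obtain
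\[
Q(X)\ge Q(x)-\avg_i\inner{Y_i,X_i-x_i}\ge Q(x)-\frac\alpha\delta\avg_i\min_{p\in\K}\|X_i-p\|_{X_i^\alpha}-\delta'\alpha\nu .
\]
Finally, $(1-\delta)x_i+\delta X_i^\alpha=(1-\delta)p_i+\delta(X_i^\alpha-w_i)$ lies in $\K$, because $\|w_i\|_{X_i^\alpha}<1$. Hence $Q(X^0)\le(1-\delta)Q(x)+\delta Q(X^\alpha)$. By \eqref{eq:gap}, $Q(x)\ge Q(X^0)-\delta'\alpha\nu$, and $2\delta'\alpha\nu\le4\eta$.
\end{proof}

\begin{proposition}\label{prop:wall}
Let $M^{-C}\le\eta\le1$, and let $y_i$ be the optimal leaf positions for $f_0$. With high probability, $\tO(\nu^{5/2}\kappa^2\eta^{-2})$ rounds of width $N^L$ compute $\min\cE_{f_0}$ to within $5\eta$, together with points $\hat y_i$ such that $\avg_i|\hat y_i-y_i|^2\le C\eta\sigma^2$.
\end{proposition}

\begin{proof}
Take $\alpha$ and $\delta$ as in Lemma~\ref{lem:penalty}. Use Proposition~\ref{prop:path} to find $z_i$ close to $X_i^\alpha$, so that their local norms agree within a factor $2$. By Lemma~\ref{lem:move}(b), $X_i^0$ lies in
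\[
\K_i=\K\cap\{x:\|x-z_i\|_i\le r\},\qquad r=C\nu .
\]
Let $\dist_i$ be the distance to $\K_i$ in $\|\cdot\|_i$. Put $b=2\alpha/\delta$, $\rho=b^2/\eta$ and $m=\eta/r^2$, and minimize
\[
\Psi=Q+H,\qquad H(X)=\frac\rho2\avg_i\dist_i(X_i)^2+\frac m2\|X-z\|^2 .
\]

\emph{Accuracy.} We have $\Psi(X^0)\le Q(X^0)+\eta/2$. Since $bt\le\rho t^2/2+\eta/2$, Lemma~\ref{lem:penalty} gives, for all $X$,
\begin{equation}\label{eq:lower}
\Psi(X)-\frac m2\|X-z\|^2+\frac\eta2\ \ge\ Q(X)+b\avg_i\dist_i(X_i)\ \ge\ Q(X^0)-4\eta .
\end{equation}
Suppose $\Psi(X)\le\min\Psi+\eta/2$. Then $\Psi(X)$ is within $5\eta$ of $Q(X^0)=\min\cE_{f_0}$, and the middle expression in \eqref{eq:lower} is at most $Q(X^0)+3\eta/2$. Let $Q_0$ be the homogeneous quadratic part of $Q$. Applying the second inequality in \eqref{eq:lower} to the midpoint of $X$ and $X^0$ gives
\[
Q(X^0)-4\eta\le Q(X^0)+\tfrac34\eta-\tfrac14Q_0(X-X^0),
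\]
so $Q_0(X-X^0)\le19\eta$. Let $\hat y_v$ be the optimal positions given $X$, and put $e_v=\hat y_v-y_v$. By Cauchy--Schwarz and $A\succeq I$,
\begin{equation}\label{eq:pos}
\avg_i|e_i|^2\le\sigma^2\sum_{j=1}^L\avg_{|v|=j}\frac{|e_v-e_{v^-}|^2}{\tau_j}\le2\sigma^2Q_0(X-X^0).
\end{equation}

\emph{Cost.} In the norm $\|\cdot\|$, the function $H$ is $m$-strongly convex and $\chi m$-smooth, where $\chi=1+\rho/m$. Thus $\sqrt\chi=O(\alpha^2\nu^2/\eta^2)$. We use Peaceman--Rachford splitting \cite{LM,GB}. With $t=1/(m\sqrt\chi)$, start at $z$ and iterate the map
\[
(2\,\mathrm{prox}_{tQ}-I)\circ(2\,\mathrm{prox}_{tH}-I).
\]
The left factor is nonexpansive, and the right factor contracts by $(\sqrt\chi-1)/(\sqrt\chi+1)$. The fixed point is $X^*+t\nabla H(X^*)$, where $X^*$ minimizes $\Psi$, and $\mathrm{prox}_{tH}$ sends it to $X^*$. It is within $M^C$ of $z$, because $\nabla H(z)=0$ and \eqref{eq:lower} gives $\|X^*-z\|\le4r$. Also $\Psi$ is $M^C$-smooth, because $|v|\le R\|v\|_i$. So $O(\sqrt\chi\log M)$ iterations suffice. As the map is a contraction, an error of $M^{-C}$ in each iteration is harmless.

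Computing $\mathrm{prox}_{tQ}$ is a linear solve. At each leaf, completing the square shows that $\mathrm{prox}_{tH}$ is a fixed convex combination of an explicit point and its projection onto $\K_i$. That point is within $M^{O(L)}$ of $z_i$. The set $\K_i$ has a barrier of parameter $\nu+1$, and lies between the balls of radii $1$ and $r$ around $z_i$. By (B4), all the projections take $O(\sqrt\nu L\log M)$ rounds in parallel. One more projection evaluates $\Psi(X)$.
\end{proof}

\subsection{Main Results}

All the algorithms above use only barrier evaluations and linear algebra on matrices of size $M^{O(L)}$. In the real-number model, the computation between rounds therefore has work $M^{O(L)}$ and depth polylogarithmic in $M$ \cite{Cs}.

\begin{theorem}\label{thm:main}
Let $F$ be any $\nu$-self-concordant barrier for $\K$, where $\mathbb B\subset\K\subset R\mathbb B$. Let $\mu\propto e^{-q}$ on $\K$, for a convex quadratic $q$ with $|q|\le R$ on $\mathbb B$. Let $\epsilon\in(0,1/2)$, $M\ge4d\nu R/\epsilon$, and $1\le L\le\log_2M$. There are randomized algorithms of width $M^{O(L)}$ that
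\begin{enumerate}
\item[(i)] estimate $Z$ within a factor $1\pm\epsilon$, with probability at least $1-1/M$, in $\tO(\nu^{5/2}\epsilon^{-2}M^{C/L})$ rounds;
\item[(ii)] output a point whose law is within total variation distance $\epsilon$ of $\mu$, in $\tO(\nu^{5/2}\epsilon^{-4}M^{C/L})$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take the root $(0,\sigma_0)$ and $\eta=\epsilon/20$. Combine Proposition~\ref{prop:wall}, Proposition~\ref{prop:value} and Lemma~\ref{lem:soft}.

For (ii), we turn closeness in distance into closeness in total variation by a discrete form of stochastic localization \cite{El}. If $Y\sim\mu_{y,\sigma}$ and
\begin{equation}\label{eq:bridge}
y'=\tfrac12(y+Y)+\tfrac\sigma2\gamma ,
\end{equation}
then completing the square shows that $Y$ has conditional law $\mu_{y',\sigma/\sqrt2}$ given $y'$. Start from $(0,\sigma_0)$, and repeat $(y,\sigma)\mapsto(y',\sigma/\sqrt2)$ until $\sigma\le2hM^{-7}$. This takes $O(\log M)$ stages, and a draw from the final $\mu_{y,\sigma}$ has law $\mu_{0,\sigma_0}$.

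The centers have the same joint law as in the version that keeps one $Y\sim\mu_{0,\sigma_0}$ throughout. There the $j$-th center is $(1-2^{-j})Y$ plus a centered Gaussian with covariance at most $\sigma_0^2I$. So all the pairs $(y,\sigma)$ are roots, except with probability $\epsilon/5$. At the last stage, the logarithmic Sobolev inequality for $\mu_{y,\sigma}$, Pinsker's inequality and the bound $|\nabla f_0^h(x)|\le|x|/h+R/h$ give
\[
d_{TV}\big(\mathcal N(y,\sigma^2I),\mu_{y,\sigma}\big)\le\frac{\sigma}{2h}\big(|y|+\sigma\sqrt d+R\big)\le\frac{\epsilon}{10}.
\]

The algorithm runs this scheme with a fresh tree at each stage and outputs $y+\sigma\gamma$ at the end. It stops with an arbitrary output if $|y|>M^4$. In place of $Y$ it uses $\hat y_i$ from Proposition~\ref{prop:wall}, at a uniformly random leaf. Moving $Y$ by $e$ changes the law in \eqref{eq:bridge} by at most $|e|/\sigma$ in total variation. By Propositions~\ref{prop:value} and~\ref{prop:wall}, each stage therefore contributes an error $O(\sqrt\eta+M^{-k})$. Take $\eta=c\epsilon^2/\log^2M$ and apply Lemma~\ref{lem:soft}.
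\end{proof}

When the target itself contains the barrier, the passage to the boundary is not needed, and sampling costs as many rounds as path following.

\begin{theorem}\label{thm:track}
Let $\K,F,\epsilon,M,L$ be as in Theorem~\ref{thm:main}, and let $\alpha_*\le\beta\le M$. Fix convex quadratics $q_0,\dots,q_T$, where $T\le M$, with $|q_t|\le R$ on $\mathbb B$ and
\[
\sup_\K|q_t-q_{t-1}|\le\theta^2\beta .
\]
Let $\mu_t\propto e^{-q_t-\beta F}$, with normalizing constant $Z_t$. There is an online algorithm of width $M^{O(L)}$ that uses $\tO(\sqrt\nu)$ rounds at time $0$ and $O(L\log M)$ rounds at each later time. For each $t$, it outputs a point whose law is within total variation distance $\epsilon$ of $\mu_t$, and an estimate of $Z_t$ that is within a factor $1\pm\epsilon$ with probability at least $1-1/M$.
\end{theorem}

\begin{proof}
Use one tree, with root $(0,\sigma_0)$, for all times. Proposition~\ref{prop:path} solves the program for $q_0+\beta F$. Lemmas~\ref{lem:move}(a) and~\ref{lem:center} carry the solution from each time to the next. With high probability we thus know every leaf variable to accuracy $M^{-CL}$ at all times. This determines the optimal value, and by the estimate \eqref{eq:pos} the positions $y_i$, to accuracy $M^{-k}$. Proposition~\ref{prop:value} and Lemma~\ref{lem:soft} give the estimate of $Z_t$.

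As the sample, output $y_i+\varsigma\gamma$ for a fixed leaf $i$, where $\varsigma=\epsilon\sqrt{h/d}/10$. By Proposition~\ref{prop:value} with $k$ large, its law is within $\epsilon/10$ of that of $Y+\varsigma\gamma$, where $Y\sim\mu_{0,\sigma_0}$. The potential of $\mu_{0,\sigma_0}$ is $2/h$-smooth, so a translation by $v$ changes this measure by at most $|v|^2/h$ in relative entropy. By Pinsker's inequality, adding $\varsigma\gamma$ costs at most $\epsilon/10$. Conclude by Lemma~\ref{lem:soft}.
\end{proof}

For $L=\lfloor\log_2M\rfloor$ the threshold is $\alpha_*=O(\log^4M)$. As with a random walk, the samples at different times are dependent.

\section{Applications}\label{sec:apps}

Many bodies have barriers whose parameter does not depend on the dimension \cite{NN}. An intersection of $m$ ellipsoids has $\nu=m$, and $m$ second-order cone constraints give $\nu=2m$. The $r\times n$ matrices of operator norm at most one have $\nu=r$ for every $n\ge r$. Parameters add under intersection and do not increase under affine sections.

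\subsection{Volume}

Suppose $\K$ contains a unit ball and lies in a concentric ball of radius $R_0$. By (B4) and (B5), $O(\sqrt\nu\log(2\nu R_0))$ rounds find an affine map after which $R=O(\nu)$. Theorem~\ref{thm:main}(i) with $q=0$ then gives the following.

\begin{corollary}
After this normalization, for every fixed $\delta>0$ the volume of $\K$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in $O_\delta\big(\nu^{5/2}\epsilon^{-2}(d\nu/\epsilon)^\delta\big)$ rounds of polynomial width. With width $\exp(O(\log^2(d\nu/\epsilon)))$, it takes $\tO(\nu^{5/2}\epsilon^{-2})$ rounds.
\end{corollary}

For example, an intersection of $\mathrm{polylog}(d)$ ellipsoids with $R_0=\mathrm{poly}(d)$ can be sampled, and its volume estimated, to constant accuracy in polylogarithmic arithmetic depth and quasi-polynomial work.

\subsection{Nonsmooth Potentials and Annealing}

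Let $s$ be convex with $|s|\le R$ on $\K$, and suppose its epigraph over $\K$ has a $\nu$-self-concordant barrier. As in \cite{KV24}, lift to the density proportional to $e^{-r}$ on
\[
\{(x,r):x\in\K,\ s(x)\le r\le R+2+\log(1/\epsilon)\}.
\]
The $x$-marginal is within $\epsilon$ of the density proportional to $e^{-s}$. The lifted body contains the unit ball around $(0,R+1)$, so Theorem~\ref{thm:main} applies. The Lipschitz constant of $s$ plays no role, and the scale of $s$ enters only through $M$. In \cite{NR}, the number of steps is quadratic in the Lipschitz constant, which obstructs annealing for nonlinear objectives. Given a barrier for the epigraph, the number of rounds here grows as an arbitrarily small power of the inverse temperature.

\subsection{Sequential Prediction}

For a fixed sequence of linear losses with values in $[0,1]$ on $\K$, exponential weights with prior proportional to $e^{-\beta F}$ plays from distributions of the form in Theorem~\ref{thm:track}. Since $\theta^2\beta\ge1$, the drift condition holds for every learning rate up to one. Thus the learning rate need not be reduced to let the sampler keep up, as it is in \cite{NR}. The price is the width.

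\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
The value $J$ is a minimum of increasing affine functionals of $V$, which gives the first claim. The objective in \eqref{eq:block} is jointly convex in $(X,y)$, so $J$ is convex in $y$. Since $A$ fixes constants, $J-|y|^2/2\tau$ is a minimum of affine functions of $y$. Hence $J$ and $\E J$ are $1/\tau$-smooth. Differentiating at the minimizer and averaging \eqref{eq:EL}, we get
\begin{equation}\label{eq:grad}
\nabla_yJ=\avg\nabla V(X)=\tau^{-1}\big(y+\sqrt\tau\avg\xi-\avg X\big).
\end{equation}
The eigenvalues of $A$ are $1+4\ell^2\sum_{k=1}^2\sin^2(\pi n_k/\ell^2)\ge1+16|n|^2/\ell^2$, for integer vectors $n$ with $|n_k|\le\ell^2/2$. So each row of $A^{-1}$ has squared norm at most $\ell^{-4}\sum_n(1+16|n|^2/\ell^2)^{-2}\le C\ell^{-2}$. Lemma~\ref{lem:kato} and Cauchy--Schwarz give the Lipschitz bound for $X_i$. For two noises, Lemma~\ref{lem:kato} also gives
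\[
\avg|X-X'|\le\sqrt\tau\avg|\xi-\xi'|\le\frac{\sqrt{4\pi\tau}}{\ell}\Big(\sum_j|\gamma_j-\gamma'_j|^2\Big)^{1/2}.
\]
The last claim now follows from \eqref{eq:grad}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:soft}}]
Write $f=f_\beta$, normalized so that $\min f=0$. By (B3) with $t=1/(4R)$, we have $F\le\min F+\nu\log(4R)$ on $\mathbb B/2$. Thus $b=\max_{\mathbb B/2}f\le M^C$, and $Z\ge\exp(-M^C)$. Put $t=\epsilon/(200(d+b))$.

For $x\in\R^d$, let $u$ attain the minimum defining $f^h(x)$. If $|x-u|\le t/2$, then $(1-t)x\in(1-t)u+t\mathbb B/2$, so $f((1-t)x)\le f^h(x)+tb$. Such $x$ contribute at most $e^{tb}(1-t)^{-d}Z$ to $\int e^{-f^h}$. For all other $x$,
\[
f^h(x)\ge\frac{t^2}{16h}+\frac{\dist(x,\K)^2}{4h},
\]
and these contribute at most $\exp(M^C-t^2/16h)$. Hence $\int e^{-f^h}\le(1+\epsilon/50)Z$ if $h$ is a small enough power of $M$. On the other hand, $e^{-f^h(x)-|x|^2/2\sigma_0^2}\ge(1-\epsilon/50)e^{-f(x)}$ everywhere. These two bounds give both claims.
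\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:forward}}]
Write $V_j=V_j^f$. For an internal node $v$ of depth $j-1$ with children $u$, put
\[
r_v=\nabla V_{j-1}(\bar y_v)-\avg_u\nabla V_j(\bar y_u).
\]
By Lemma~\ref{lem:block}, given $\bar y_v$ this vector has mean zero and is $C/(\ell\sqrt{\tau_j})$-Lipschitz in the noise. Apply Gaussian concentration to each of its at most $3d$ coordinates, at each node. With high probability,
\begin{equation}\label{eq:res}
r:=\max_v|r_v|\le\frac{C\sqrt{dL\log\ell}}{\ell\sqrt{\tau_L}} .
\end{equation}
By \eqref{eq:tau} and the choice of $\ell$, this is smaller than any prescribed power of $1/M$.

Let $\hat V_v(z)$ be the optimal value of the program on the subtree below $v$, with $y_v=z$ and averages taken within that subtree. It is convex and smooth, and it equals $V_L$ at a leaf. Given $y_v$, the optimal children solve \eqref{eq:EL} with $\nabla\hat V_u$ at site $u$, and \eqref{eq:grad} holds for $\nabla\hat V_v$. Define
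\[
e_j=\max_{|u|=j}|\nabla\hat V_u(\bar y_u)-\nabla V_j(\bar y_u)|,\qquad\text{so that }e_L=0 .
\]
By Lemma~\ref{lem:kato}, the optimal children of a node of depth $j-1$ placed at $y_v$ satisfy
\begin{equation}\label{eq:down}
|y_u-\bar y_u|\le|y_v-\bar y_v|+\tau_je_j .
\end{equation}
Taking $y_v=\bar y_v$ and using \eqref{eq:grad} for both sets of children gives $e_{j-1}\le e_j+r$. Thus $e_j\le Lr$ for all $j$. Applying \eqref{eq:down} from the top downward now gives $|y_v-\bar y_v|\le\sigma^2Lr$ at every node.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:value}}]
Let $W_L=f^h$ and $W_{j-1}(z)=-\log\E e^{-W_j(z+\sqrt{\tau_j}\gamma)}$. Then $W_0(y)=-\log\E e^{-f^h(y+\sigma\gamma)}$. This recursion is nonexpansive in the supremum norm, and $V_j$ is $\kappa/\tau_j$-smooth. Theorem~\ref{thm:PS} therefore gives
\[
\sup|V_j-W_j|\le\epsilon_1:=CL\kappa^5d/\sqrt\ell\qquad\text{for all }j.
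\]

\emph{The value.} Let $\bar\cE$ be the value of \eqref{eq:energy} at the forward configuration, with the $X_i$ chosen optimally. After the $X_i$ are eliminated, the gradient with respect to $y_v$ at this configuration is $-N^{-|v|}r_v$ at an internal node and zero at a leaf. By convexity and the preceding proof, $0\le\bar\cE-\min\cE_f\le\sigma^2L^2r^2$.

Write $J_v$ for the value of the block problem below $v$ in the forward configuration. Telescoping gives
\[
\bar\cE-V_0(y)=\sum_{j=1}^L\avg_{|v|=j-1}\big[J_v-V_{j-1}(\bar y_v)\big].
\]
Each bracket has conditional mean zero. The gradient of $J_v$ in $\xi$ is $\sqrt{\tau_j}N^{-1}A^{-1}(\nabla V_j(\bar y_u))_u$. By the Gaussian Poincar\'e inequality, the bracket has second moment at most $4\pi\tau_j\ell^{-2}\E|\nabla V_j(\bar y_u)|^2$. Smoothness gives $|\nabla V_j|^2\le2(V_j-\min f)/\tau_{j+1}$. Also $\E V_j(\bar y_u)\le V_0(y)\le\min f+M^C$, where the last bound follows by taking $U=0$ in every block. Hence
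\[
\E|\bar\cE-V_0(y)|^2\le L^2M^C/\ell^2,
\]
with $C$ independent of the exponent in $\ell$. Chebyshev's inequality and \eqref{eq:res} prove the first claim.

\emph{The law.} Consider the Markov chain started at $y$ whose $j$-th transition from $z$ has density proportional to $e^{-V_j(x)-|x-z|^2/2\tau_j}$. For fixed noise, each site of the block minimizer is $1$-Lipschitz in the starting point, by Lemma~\ref{lem:kato}. So Theorem~\ref{thm:PS} and induction put $\bar y_i$ within Wasserstein distance $CL\kappa^2\sigma\sqrt{d/\ell}$ of the endpoint of this chain. Replacing each $V_j$ by $W_j$ changes the law of the endpoint by $O(L\epsilon_1)$ in total variation. After this replacement the normalizing constants telescope, and the endpoint has law $\mu_{y,\sigma}$. Markov's inequality and Lemma~\ref{lem:forward} finish the proof.
\end{proof}

\section{Discretization of the Planar Field}\label{sec:planar}

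We use the following theorem of Albeverio, De Vecchi and Gubinelli \cite{ADG}, with unit mass and with the field rescaled by $\sqrt{4\pi}$. It is the case of a convex potential and no spatial cutoff.

\begin{theorem}[\cite{ADG}]\label{thm:ADG}
Let $V:\R^d\to\R$ be positive, convex and $C^\infty$, and suppose that $V$ and its first two derivatives grow at most exponentially. Let $\zeta$ be $\sqrt{4\pi}$ times an $\R^d$-valued standard white noise on $\R^2$. The equation
\[
\phi=(1-\nabla^2_{\R^2})^{-1}\big(\zeta-\nabla V(\phi)\big),
\]
where $\nabla^2_{\R^2}$ is the Laplacian, has almost surely a unique continuous solution in a class of slow exponential growth. For every $x\in\R^2$, the law of $\phi(x)$ has density proportional to $e^{-|z|^2/2-V(z)}$.
\end{theorem}

By uniqueness, $\phi$ and $\zeta$ are jointly stationary.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:PS}}]
By scaling, assume $\tau=1$. Let $u$ minimize $V(x)+|x-y|^2/2$. Replace $y$ by $0$ and $V$ by $V(u+\cdot)-V(u)-\inner{\nabla V(u),\cdot}$. This translates both the solution of \eqref{eq:EL} and the target density by $-u$. It lowers both $\Sm_1V(y)$ and $-\log\E e^{-V(y+\gamma)}$ by $V(u)+|u-y|^2/2$. So we may assume that $y=0$ and $0\le V(x)\le\kappa|x|^2/2$. By mollifying first and passing to the limit, we may also assume $V\in C^\infty$. Integration by parts shows that the target has second moment at most $d$.

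Let $\phi$ be the field of Theorem~\ref{thm:ADG}, and put $b=\nabla V(\phi)$. Write $\|\cdot\|_2$ for the root mean square of a random vector, so that $\|b(x)\|_2\le\kappa\sqrt d$. Let $a=1/\ell$, and tile the plane by squares of side $a$ centered at the points of $a\mathbb Z^2$. Let $\bar\zeta$ and $\bar b$ be the averages over these squares. The $\bar\zeta_j$ are independent and have the law of our noise. Define $A$ on the infinite lattice by the same formula as on the torus, and set
\[
\tilde\phi=A^{-1}(\bar\zeta-\bar b).
\]

\emph{From the plane to the lattice.} Both $\phi(0)$ and $\tilde\phi_0$ are integrals of $\zeta-b$ against a kernel. The Fourier transforms of these kernels are
\[
m(p)=\frac1{1+|p|^2}\qquad\text{and}\qquad m_a(p)=\frac{S(ap)}{1+\Omega(p)},
\]
where $\Omega(p)=4a^{-2}\sum_k\sin^2(ap_k/2)$ and $S(t)=\prod_k\sin(t_k/2)/(t_k/2)$. On the square $|p|_\infty\le\pi/a$ we have
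\[
\Omega(p)\ge c|p|^2,\qquad\big|\Omega(p)-|p|^2\big|\le Ca^2|p|^4,\qquad|S(ap)-1|\le Ca^2|p|^2 .
\]
Hence $|m_a-m|\le Ca^2$ there. Outside the square, $m$ has supremum and $L^2$ norm at most $Ca$. The function $\Omega$ is periodic and $\sum_{n\in\mathbb Z^2}S(t+2\pi n)^2=1$, so for $p$ in the square,
\[
\sum_{n\ne0}m_a(p+2\pi n/a)^2\le\frac{Ca^2|p|^2}{(1+|p|^2)^2}.
\]
For $x$ in the tile at the origin, $|e^{i\inner{p,x}}-1|\le\min(2,a|p|)$. Together these estimates show that $m_a(p)-m(p)e^{i\inner{p,x}}$ has supremum at most $Ca$ and $L^2$ norm at most $Ca\sqrt{\log(2/a)}$. Apply the $L^2$ bound to the white noise, and the supremum bound to the spectral measure of the stationary field $b$. This gives
\begin{equation}\label{eq:cell}
\|\tilde\phi_0-\phi(x)\|_2\le C\kappa\sqrt{ad}.
\end{equation}
Consequently $A\tilde\phi+\nabla V(\tilde\phi)=\bar\zeta+e$, where $e_j=\nabla V(\tilde\phi_j)-\bar b_j$ satisfies $\|e_j\|_2\le C\kappa^2\sqrt{ad}$.

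\emph{From the lattice to the torus.} Let $\xi$ be the restriction of $\bar\zeta$ to a box of $\ell^2\times\ell^2$ sites centered at the origin. Extend $\xi$ and the solution $X$ of \eqref{eq:EL} periodically. Lemma~\ref{lem:kato} remains valid on the infinite lattice for fields of polynomial growth, because the kernel $k_j=(A^{-1})_{0j}$ decays exponentially. Our fields have such growth almost surely, since their second moments are bounded. Therefore
\[
\|X_0-\tilde\phi_0\|_2\le\sum_jk_j\big(\|e_j\|_2+\|\xi_j-\bar\zeta_j\|_2\big).
\]
We have $\sum_jk_j=1$ and $\sum_jk_j|aj|^2=4$, so the mass of $k$ outside the box is at most $C/\ell^2$. Inside the box $\xi_j=\bar\zeta_j$, and outside it $\|\xi_j-\bar\zeta_j\|_2\le C\ell\sqrt d$. With \eqref{eq:cell}, this gives $\|X_0-\phi(0)\|_2\le W:=C\kappa^2\sqrt{d/\ell}$, which is the first claim.

\emph{The value.} For $t\in[0,1]$, let $X^t$ and $\phi^t$ be the fields for the potential $tV$. The derivative of $\Sm_1(tV)(0)$ in $t$ is $\E V(X_0^t)$, and the derivative of $-\log\E e^{-tV(\gamma)}$ is $\E V(\phi^t(0))$. Both functions vanish at $t=0$. Since $|V(x)-V(x')|\le\kappa(|x|+|x'|)|x-x'|$, the derivatives differ by at most $\kappa W(2\sqrt d+W)\le C\kappa^5d/\sqrt\ell$.
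\end{proof}

\section{Self-concordant barriers}\label{sec:sc}

Let $F$ be a convex $C^3$ function on the interior of $\K$ that tends to infinity at the boundary, and write $\|v\|_x^2=\inner{v,\nabla^2F(x)v}$. It is a \emph{$\nu$-self-concordant barrier} if
\[
|D^3F(x)[v,v,v]|\le2\|v\|_x^3\qquad\text{and}\qquad\inner{\nabla F(x),v}^2\le\nu\|v\|_x^2
\]
for all $x$ and $v$. Necessarily $\nu\ge1$. We use the following standard facts \cite{NN,Nes}, in which $u$ is an interior point.
\begin{enumerate}
\item[(B1)] $D(x,u)\ge\omega(\|x-u\|_u)$ for every interior $x$. If $r=\|x-u\|_u<1$, then $x$ is interior and $(1-r)^2\nabla^2F(u)\preceq\nabla^2F(x)\preceq(1-r)^{-2}\nabla^2F(u)$.
\item[(B2)] $|\inner{\nabla F(u),v}|\le\sqrt\nu\,\|v\|_u$ for all $v$, and $\inner{\nabla F(u),x-u}\le\nu$ for all $x\in\K$.
\item[(B3)] $F((1-t)x+tu)\le F(u)+\nu\log(1/t)$ for $x\in\K$ and $0<t\le1$.
\item[(B4)] Suppose $\K$ lies between known concentric ellipsoids of ratio $R$, and let $0<\eta<1/2$. Then $O(\sqrt\nu\log(\nu R/\eta))$ Newton steps find a point within local distance $\eta$ of the minimizer of $F$. The same number of steps minimizes a convex quadratic over $\K$ to within $\eta$ times its range on $\K$.
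\item[(B5)] If $x_F$ minimizes $F$, then $\|x-x_F\|_{x_F}\le\nu+2\sqrt\nu$ for all $x\in\K$.
\end{enumerate}

\end{document}
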